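\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Bern}{\mathrm{Bern}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tH}{\tilde H}

\title{Random Consumption Costs One Unit per Arm\\ in Best Arm Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known guarantees for Best Arm Identification with Resource Constraints (BAIwRC) sort the mean consumptions $d_k$, so that the largest ones are paired with the smallest gaps $\Delta_k$. We determine how far this sorting can be removed. Let $\tH=\sum_k d_k/\Delta_k^2$. With deterministic consumption, capacity $O(1+\tH\log(K/\delta))$ suffices to find the best of $K$ arms with probability $1-\delta$. With Bernoulli consumption and capacity $C$, we show that the optimal worst-case success probability tends to $\min\{1,(C+1)/K\}$ as $\tH\to0$. More generally, we define terms $H^{(1)}\ge\dots\ge H^{(K-1)}=\tH$ that run from the sorted complexity to the unsorted one. The minimax failure probability under $H^{(j)}\le H$ is $H^{(C-j+1)_++o(1)}$, and one algorithm attains it for every $j$. For strategies that are not tuned to $H$, the optimal power of $\tH$ is exactly $\lfloor C/(K-1)\rfloor$.
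\end{abstract}

\section{Introduction}

In best arm identification (BAI), an agent samples several alternatives in order to find the one with the highest mean reward. When the alternatives differ in what they cost to sample, the relevant budget is a stock of resources. The BAIwRC model of \citet{LC24} describes this situation: each pull consumes a random amount of each resource, the distributions are unknown, and the stock may never be overdrawn.

Consumption is often rare and lumpy. Consider a laboratory that compares $K$ operating regimes and owns $C$ test rigs, where a trial of regime $k$ destroys a rig with a small unknown probability $d_k$. A regime with gap $\Delta_k$ takes about $\Delta_k^{-2}$ trials to rule out, so the comparison ought to destroy about $\tH=\sum_kd_k/\Delta_k^2$ rigs. The guarantees of \citet{LC24} use a sorted term instead, which charges the smallest gaps at the largest consumptions and can exceed $\tH$ by any factor. If $\tH$ is tiny, are a few rigs enough?

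We make three contributions. Firstly, we show that the answer is no. However small a bound is placed on $\tH$, no strategy can guarantee a success probability above $(C+1)/K$, and this value is attained in the limit. The laboratory needs $K-1$ rigs. Two units of capacity would suffice if consumption were deterministic, and one would suffice if the $d_k$ were known. The deterministic and stochastic settings can thus differ by a factor of order $K$ in capacity, even at constant failure probability.

Secondly, we find the exact trade-off between sorting and capacity. We define complexity terms $H^{(j)}$, which allow the arms to form $j$ groups. The term $H^{(1)}$ is within a factor $K/2$ of the sorted term, and $H^{(K-1)}=\tH$. For Bernoulli consumption and fixed $K,C$, the minimax failure probability over instances with $H^{(j)}\le H$ is
\[
H^{(C-j+1)_++o(1)}\qquad\text{as }H\to0 .
\]
Each further group costs exactly one unit of capacity. The threshold is abrupt: at $C=j$ the success probability tends to one, while at $C=j-1$ it is at most $j^2/K$. The upper bound is achieved by a new algorithm, Successive Elimination with Paid Tests (SE-PT), which we analyze in the full model with several resources.

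Thirdly, we identify what the phenomenon depends on. It comes from the law of the iterated logarithm, and so it requires very small gaps. When all gaps are at least $\Delta$ and $1\le H\le\Delta^{-2}$, the capacity needed for failure probability $\delta\le1/(4K)$ is of order $H\log(1/\delta)+\min\{j,H\log\log(1/\Delta)\}$. We also show that tuning matters. Without it, the best power of $\tH$ falls from $(C-K+2)_+$ to $\lfloor C/(K-1)\rfloor$.

\medskip\noindent\textbf{Literature Review.}
The closest work is \citet{LC24}, whose algorithm SH-RR rations resources over the phases of Sequential Halving \citep{KKS13}. In their Appendix B.7 they show by a deterministic example that the unsorted analogue of their term is too small by a factor of order $K$. That example is measured against $\tH$, and it does not exclude a guarantee in terms of $\tH$. For stochastic consumption they replace a small mean $d$ by an effective consumption $2/\log(1/d)$, and prove that nothing of smaller order will do. With equal gaps $\Delta$ and $\Bern(d)$ consumption, their upper bound decays as $d^{C\Delta^2/(16K\lceil\log_2K\rceil)}$, whereas ours decays as $d^{C-o(1)}$. The extended version \citep{LC26} expresses the effective consumption through the range and variance and strengthens the lower bounds, but keeps the sorting. \citet{NSS26} improve the prefactor for a variant of SH-RR and study signed consumption. \citet{KZY24} minimize expected cost at fixed confidence, for a fixed instance as $\delta\to0$. An additive term such as ours is invisible in that limit.

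Iterated logarithm lower bounds go back to \citet{F64}, and were brought to fixed confidence BAI by \citet{JMNB14} and \citet{CL15}. There they measure the cost of certifying the answer. They do not arise in classical fixed budget BAI, where the horizon tells the agent at which sample size to compare the arms. A BAIwRC agent certifies nothing, but we show that it meets the same obstacle. We borrow from \citet{F64} and \citet{CL15} the use of many disjoint windows of sample sizes. We also use the reflection of one mean reward as in \citet{CL16}. SE-PT modifies Successive Elimination \citep{EMM06} by letting consumption decide when to test.

\medskip\noindent\textbf{Notation.}
We write $[K]=\{1,\dots,K\}$ and $y_+=\max\{y,0\}$. Logarithms are natural unless a base is shown. The symbols $O(\cdot)$, $\asymp$ and $c$ involve only universal constants.

\section{Model}

We use the model of \citet{LC24}. An instance $Q$ has $K\ge2$ arms and $L$ resources with capacities $C_1,\dots,C_L\ge1$. A pull of arm $k$ returns an independent copy of $(R_k;D_{1,k},\dots,D_{L,k})$, whose coordinates may be dependent. The reward $R_k$ is 1-sub-Gaussian with mean $r_k$. The consumption $D_{\ell,k}$ lies in $[0,1]$ and has mean $d_{\ell,k}>0$. For the analysis we index the arms so that $r_1>r_2\ge\dots\ge r_K$. The gaps are $\Delta_k=r_1-r_k\le1$ for $k\ge2$, and $\Delta_1=\Delta_2$. We drop the index $\ell$ when $L=1$.

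\medskip\noindent\textbf{Dynamics.}
The agent knows $K$ and the capacities. It chooses arms on the basis of past outcomes and private randomness, stops at an almost surely finite time $\tau$, and recommends an arm $\psi$. A strategy is \emph{feasible} if, with probability one, its total consumption of each resource $\ell$ is at most $C_\ell$. We write $N_k$ for the number of pulls of arm $k$.

\medskip\noindent\textbf{Objective.}
The agent wants $\Pr(\text{fail BAI})=\Pr(\psi\ne1)$ to be small. Let $d_{\ell,(1)}\ge\dots\ge d_{\ell,(K)}$ be the sorted mean consumptions. The sorted and unsorted terms of \citet{LC24} are
\[
H^{\rm det}_{2,\ell}=\max_{2\le k\le K}\frac{\sum_{i\le k}d_{\ell,(i)}}{\Delta_k^2},
\qquad
\tH_\ell=\sum_{k=1}^K\frac{d_{\ell,k}}{\Delta_k^2}.
\]
For $j\in[K-1]$ we define
\begin{equation}\label{eq:Hj}
H^{(j)}_\ell=\min_{\mathcal G}\ \sum_{G\in\mathcal G}\frac{\sum_{k\in G}d_{\ell,k}}{\min_{k\in G}\Delta_k^2},
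\end{equation}
where $\mathcal G$ ranges over the partitions of $[K]$ into at most $j$ groups. To interpret (\ref{eq:Hj}), note that arm $k$ can be judged after about $\Delta_k^{-2}$ pulls and consumes a unit after about $1/d_k$ pulls. A group contributes little if the intervals $[\Delta_k^{-2},1/d_k]$ of its arms have a wide common part on the logarithmic scale. Thus $H^{(j)}$ is small when all arms can be judged cheaply using only $j$ different sample sizes.

\begin{claim}\label{cl:H}
The term $H^{(j)}_\ell$ is non-increasing in $j$, and
\[
H^{\rm det}_{2,\ell}\le H^{(1)}_\ell\le\tfrac K2H^{\rm det}_{2,\ell},\qquad
H^{(\lceil\log_2K\rceil)}_\ell\le\lceil\log_2K\rceil H^{\rm det}_{2,\ell},\qquad
H^{(K-1)}_\ell=\tH_\ell .
\]
\end{claim}

Claim \ref{cl:H} is proved in Appendix \ref{pf:H}. A \emph{Bernoulli instance} has $L=1$, an integer capacity $C$, and $D_k\sim\Bern(d_k)$ for all $k$. Our central quantity is
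\[
F_j(C,H)=\inf_{\text{feasible strategy}}\ \ \sup_{\text{Bernoulli }Q:\ H^{(j)}(Q)\le H}\ {\Pr}_Q(\text{fail BAI}).
\]
The strategy in the infimum may depend on $j$ and $H$.

\section{The SE-PT Algorithm}

SE-PT, shown in Algorithm \ref{alg}, pulls the surviving arms in turn and keeps a meter $m_k$ of the normalized consumption of each arm. A pull is followed by an elimination test only if the meter of the pulled arm has reached a small threshold $\theta$. The test is then applied to all surviving arms. For an input $\delta\in(0,1/2]$ we set
\[
\theta=\frac\delta K,\quad
\alpha=\frac{\delta^2}{4K^2},\quad
\beta=2L+2\log\frac{4K}\delta,\quad
J=\Big\lceil\log_2\frac{2\beta}\alpha\Big\rceil,\quad
x=\log\frac{4K^2J}\delta .
\]
Then $1\le x=O(\log(K/\delta)+\log\log(3L))$. Let $T_k(n)$ be the sum of the first $n$ rewards of arm $k$.

\begin{algorithm}[ht]
\caption{Successive Elimination with Paid Tests (SE-PT)}\label{alg}
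\begin{algorithmic}[1]
\State \textbf{Initialize} $S=[K]$, $n=0$, and $N_k=m_k=0$ for all $k$.
\While{$|S|>1$ and at least one unit of every resource is left}
\State Pull an arm $k\in S$ with the smallest $N_k$, and observe $(R;D_1,\dots,D_L)$.
\State Update $N_k\gets N_k+1$ and $n\gets\min_{i\in S}N_i$.
\State Update $m_k\gets m_k+\max_\ell D_\ell/C_\ell$.\label{ln:meter}
\If{$m_k\ge\theta$ and $n\ge1$}
\State Remove from $S$ every $i$ with $T_i(n)\le\max_{i'\in S}T_{i'}(n)-\sqrt{8xn}$.
\EndIf
\EndWhile
\State Output an arm $i\in S$ with the largest $T_i(n)$.
\end{algorithmic}
\end{algorithm}

The \textbf{while} condition makes SE-PT feasible, and it stops almost surely because the mean consumptions are positive. The width $\sqrt{8xn}$ has no iterated logarithm, so it would be unsafe to test at every $n$. The meters confine the tests, with high probability, to $KJ$ dyadic ranges of $n$ that are determined by the instance.

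\section{Performance Guarantees of SE-PT}

Define the Poisson tail bound $\Phi(\mu,y)=\inf_{\lambda\ge0}\exp(\mu(e^\lambda-1)-\lambda y)$. For $y,z,H>0$ it satisfies
\begin{equation}\label{eq:Phi}
\Phi(\mu,y)\le(e\mu/y)^y,\qquad \Phi(zH,y)\le e^z(1+1/H)^{-y}.
\end{equation}

\begin{theorem}\label{th:up}
SE-PT has the following guarantees.
\begin{enumerate}
\item[(a)] On every BAIwRC instance,
\[
\Pr(\psi\ne1)\le\delta+\sum_{\ell=1}^L\min_{j\in[K-1]}\Phi\big(33xH^{(j)}_\ell,\ (1-\delta)C_\ell-j\big).
\]
\item[(b)] On every Bernoulli instance, if $\delta\le K/C$, then for all $j\in[K-1]$,
\[
\Pr(\psi\ne1)\le\delta+\Phi\big(33xH^{(j)},\ C-j+1\big).
\]
\item[(c)] If consumption is deterministic and $(1-\delta)C_\ell\ge1+34x\tH_\ell$ for all $\ell$, then $\Pr(\psi\ne1)\le\delta$.
\item[(d)] On a Bernoulli instance with known means $d_k$, let Line \ref{ln:meter} add $d_k/C$ instead. Then $\Pr(\psi\ne1)\le\delta+\Phi(34x\tH+\delta C,\ C)$.
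\end{enumerate}
\end{theorem}

Theorem \ref{th:up} is proved in Appendix \ref{pf:up}. By part (a) and Claim \ref{cl:H}, capacities $O(xH^{\rm det}_{2,\ell}\log K+\log(KL/\delta))$ give failure probability at most $2\delta$ for arbitrary consumption distributions. So the mean can take the place of the effective consumption, at an additive price.

In part (b), the capacity is reduced by $j-1$. Once a group of suboptimal arms has been sampled enough, it stays in $S$ until somebody pays for a test, and this can take a full unit. Parts (c) and (d) have no such loss. In particular, as $\tH\to0$ the failure probability can be driven to zero with $C=2$ under deterministic consumption, and with $C=1$ under known means.

\section{Lower Bounds to $\Pr(\text{fail BAI})$}\label{sec:low}

We now show that every strategy suffers the loss of $j-1$ units. In this section, the best arm need not be arm 1.

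\medskip\noindent\textbf{The instances.}
Fix an integer $p\ge1$, an accuracy $\eta\in(0,1/4]$, and $h\in(0,1]$. Put
\begin{equation}\label{eq:par}
u=\frac{\log(1/\eta)}h,\qquad
M=\Big\lceil\frac{e^{pu}}{\eta^2}\Big\rceil,\qquad
\eps_s=\Big(\frac{\eta^2}{pu}\Big)^{s/2},\qquad
a_s=\frac{\eta^2}{p\eps_s^2},\qquad
d_0=\frac{h\eps_M^2}K .
\end{equation}
For $s\ge1$ we have $\eps_s\le\eta$ and $a_{s+1}=u/\eps_s^2$. We use the following arms, in each of which reward and consumption are independent:
\begin{center}
\begin{tabular}{lll}
 & Reward & Consumption\\\hline
Type $s\in[M]$ & $\cN(1/2-\eps_s,1)$ & $\Bern(h\eps_s^2)$\\
Type $0$ & $\cN(1/2,1)$ & $\Bern(d_0)$\\
Dummy & $\cN(0,1)$ & $\Bern(d_0)$
\end{tabular}
\end{center}
A hard instance consists of one arm of type 0, $j$ blocks of $p$ arms, and dummies. The arms of a block share a type in $[M]$. Take the blocks as groups, and add the remaining arms to a block of smallest gap. This gives
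\begin{equation}\label{eq:hard}
H^{(j)}\le jph+Kd_0/\eps_M^2=(jp+1)h .
\end{equation}

When $h$ is small, an arm of type $s$ can be pulled far more than $\eps_s^{-2}$ times before it consumes anything. An agent who knew $s$ could therefore reject it for free. The next lemma says that an agent who does not know $s$ almost never stops between the time at which the gap becomes visible and the time of the first consumption.

\begin{lemma}\label{lem:key}
Fix a feasible strategy, a stopping time $\sigma\le\tau$, and a set $G$ of $p$ arms. Let the arms outside $G$ be drawn from any fixed distribution over the kinds above. Let $P^s$ be the law of the run when all arms in $G$ have type $s$. Let $N$ be the largest number of pulls of an arm in $G$ by time $\sigma$, and let $U$ be the event that $G$ has consumed nothing by time $\sigma$. Then
\begin{equation}\label{eq:key1}
\frac1M\sum_{s=1}^MP^s(U,\ N>a_s)\le2\eta .
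\end{equation}
Moreover, every event $E\subseteq U$ that is determined by time $\sigma$ satisfies
\begin{equation}\label{eq:key2}
\frac1M\sum_{s=1}^MP^s(E)\le P^0(E)+3\eta .
\end{equation}
\end{lemma}

Lemma \ref{lem:key} is proved in Appendix \ref{pf:key}. By (\ref{eq:key2}), a strategy that rejects a suboptimal arm before that arm has consumed will reject the best arm nearly as often. This leads to our main result.

\begin{theorem}\label{th:low}
Let $j\in[K-1]$, let $C\ge1$ be an integer, and let $H>0$.
\begin{enumerate}
\item[(a)] If $C<j$, then
\[
F_j(C,H)\ge1-\min\Big\{\frac{C+1}{j+1},\ \frac{j^2}{(j-C)K}\Big\}.
\]
\item[(b)] If $\rho=C-j+1\ge1$ and $H\le1/2$, then
\[
F_j(C,H)\ge\frac{e^{-8}}{32j^2}\Big(\frac H{(j+1)\rho}\Big)^{\rho}.
\]
\item[(c)] In all cases, $F_j(C,H)\ge\frac14(1+3/H)^{-3C}$.
\end{enumerate}
\end{theorem}

Theorem \ref{th:low} is proved in Appendix \ref{pf:low}. Part (c) is a routine two-arm bound that we need for the capacity estimates. The bound in part (a) does not depend on $H$. Hence, for $C<K-1$, no guarantee that vanishes with $\tH$ is possible, whatever factors of $K$ it is allowed to contain. Theorems \ref{th:up} and \ref{th:low} match in the following sense.

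\begin{corollary}\label{cor:order}
Fix $K$, $j$ and $C$. Then
\[
\lim_{H\to0}\frac{\log F_j(C,H)}{\log H}=(C-j+1)_+,
\qquad
\lim_{H\to0}F_{K-1}(C,H)=\Big(1-\frac{C+1}K\Big)_+ .
\]
\end{corollary}

By Claim \ref{cl:H}, the optimal power of the sorted term $H_2^{\rm det}$ is therefore $C$, and that of $\tH$ is $(C-K+2)_+$. For $\rho\ge1$ and fixed $K,C$, our upper and lower bounds on $F_j$ differ by a factor of order $\log^\rho(1/H)$, which we do not resolve.

\medskip\noindent\textbf{The required capacity.}
The bounds also match away from the limit $H\to0$. Let $C^*_j(H,\delta)$ be the least integer $C\ge1$ with $F_j(C,H)\le\delta$. Let $C^*_j(H,\delta,\Delta)$ be the same quantity when all gaps are required to be at least $\Delta$.

\begin{corollary}\label{cor:cap}
Let $j\in[K-1]$ and $\delta\le1/(4K)$. For all $H>0$,
\begin{equation}\label{eq:cap1}
\max\Big\{j,\ \frac{c\log(1/\delta)}{\log(1+1/H)}\Big\}\le C^*_j(H,\delta)\le j+O\Big(1+\frac{\log(1/\delta)}{\log(1+1/H)}\Big).
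\end{equation}
For all $\Delta\le1/16$ and $1\le H\le\Delta^{-2}$,
\begin{equation}\label{eq:cap2}
C^*_j(H,\delta,\Delta)\asymp H\log\frac1\delta+\min\Big\{j,\ H\log\log\frac1\Delta\Big\}.
\end{equation}
\end{corollary}

Both corollaries are proved in Appendix \ref{pf:cor}. By Theorem \ref{th:up}(c), the first term of (\ref{eq:cap2}) suffices under deterministic consumption, so the second is the price of randomness. The agent can pay an iterated logarithm on every arm or one unit for every group, and it cannot do much better than the cheaper of the two. Equation (\ref{eq:cap2}) also shows that the doubly exponentially small gaps in (\ref{eq:par}) cannot be avoided.

\medskip\noindent\textbf{Strategies without tuning.}
To attain Corollary \ref{cor:order}, the input $\delta$ of SE-PT is chosen as a power of $H$. SH-RR has no such input, so it is natural to ask whether one is needed. For a feasible strategy $\mathcal A$ that depends only on $K$ and $C$, let $F^{\mathcal A}(H)$ be the supremum of its failure probability over Bernoulli instances with $\tH\le H$.

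\begin{theorem}\label{th:free}
For all $K\ge2$ and all integers $C\ge1$,
\[
\max_{\mathcal A}\ \liminf_{H\to0}\frac{\log F^{\mathcal A}(H)}{\log H}=\Big\lfloor\frac C{K-1}\Big\rfloor .
\]
\end{theorem}

Theorem \ref{th:free} is proved in Appendix \ref{pf:free}. The maximum is attained by giving equal rations to $K-1$ pairwise comparisons. With tuning, removing the sorting subtracts $K-2$ from the power $C$. Without tuning, it divides the power by $K-1$.

\begin{thebibliography}{99}
\bibitem[Carpentier and Locatelli(2016)]{CL16} A.~Carpentier and A.~Locatelli. Tight (lower) bounds for the fixed budget best arm identification bandit problem. In \emph{COLT}, 2016.
\bibitem[Chen and Li(2015)]{CL15} L.~Chen and J.~Li. On the optimal sample complexity for best arm identification. arXiv:1511.03774, 2015.
\bibitem[Even-Dar et~al.(2006)]{EMM06} E.~Even-Dar, S.~Mannor and Y.~Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{JMLR}, 7:1079--1105, 2006.
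\bibitem[Farrell(1964)]{F64} R.~H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. \emph{Annals of Mathematical Statistics}, 35:36--72, 1964.
\bibitem[Jamieson et~al.(2014)]{JMNB14} K.~Jamieson, M.~Malloy, R.~Nowak and S.~Bubeck. lil'UCB: An optimal exploration algorithm for multi-armed bandits. In \emph{COLT}, 2014.
\bibitem[Kanarios et~al.(2024)]{KZY24} K.~Kanarios, Q.~Zhang and L.~Ying. Cost aware best arm identification. arXiv:2402.16710, 2024.
\bibitem[Karnin et~al.(2013)]{KKS13} Z.~Karnin, T.~Koren and O.~Somekh. Almost optimal exploration in multi-armed bandits. In \emph{ICML}, 2013.
\bibitem[Kaufmann et~al.(2016)]{KCG16} E.~Kaufmann, O.~Capp\'e and A.~Garivier. On the complexity of best-arm identification in multi-armed bandit models. \emph{JMLR}, 17(1):1--42, 2016.
\bibitem[Li and Cheung(2024)]{LC24} Z.~Li and W.~C. Cheung. Best arm identification with resource constraints. In \emph{AISTATS}, PMLR 238:253--261, 2024. arXiv:2402.19090.
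\bibitem[Li and Cheung(2026)]{LC26} Z.~Li and W.~C. Cheung. Learning with a budget: Identifying the best arm with resource constraints. arXiv:2602.24146, 2026.
\bibitem[Nouli et~al.(2026)]{NSS26} G.~Nouli, F.~Sentenac and M.~Schiffer. SHPRR: An algorithm for pure exploration under constrained regret. arXiv:2610.39837, 2026.
\end{thebibliography}

\appendix

\section{Auxiliary Results}

Throughout the proofs, each arm has an infinite \emph{tape} of i.i.d.\ outcomes, and its $n$-th pull reveals the $n$-th entry. The tapes and the agent's private randomness are independent. If an event is determined by a stopping time and implies that arm $k$ has been pulled at most $a$ times by then, it depends on tape $k$ only through the first $\lfloor a\rfloor$ entries. The two lemmas below are standard.

\begin{lemma}\label{lem:conc}
(i) If $X$ is a sum of independent $[0,1]$-valued variables and $\E X\le\mu$, then $\Pr(X\ge y)\le\Phi(\mu,y)$.

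(ii) For $k\ne1$, let $Z_k(n)=T_k(n)-T_1(n)+n\Delta_k$. For all $v,z>0$,
\[
\Pr(\exists n\le v:Z_k(n)\ge z)\le e^{-z^2/(4v)},\qquad
\Pr(\exists n\ge v:Z_k(n)\ge nz)\le e^{-vz^2/4}.
\]
\end{lemma}
\begin{proof}
Part (i) is Chernoff's bound with $e^{\lambda D}\le1+(e^\lambda-1)D$. For (ii), apply Ville's maximal inequality to the supermartingale $\exp(\lambda Z_k(n)-n\lambda^2)$, with $\lambda=z/(2v)$ and $\lambda=z/2$ respectively.
\end{proof}

\begin{lemma}\label{lem:com}
(i) Suppose an event $E$ depends on $n$ independent unit-variance Gaussians and on other variables independent of them. If $P$ and $P'$ differ only in that the means of these Gaussians are shifted by $\eps$, then $P(E)^2\le e^{n\eps^2}P'(E)$.

(ii) \citep[Lemma 1]{KCG16} Let two instances have mutually absolutely continuous outcome laws $\nu_k,\nu'_k$ for each $k$, and let $\tau$ be almost surely finite under both. For every event $E$ determined by time $\tau$,
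\[
\sum_k\E_\nu[N_k(\tau)]\,\mathrm{KL}(\nu_k,\nu'_k)\ge\mathrm{kl}\big({\Pr}_\nu(E),{\Pr}_{\nu'}(E)\big),
\]
where $\mathrm{kl}$ is the divergence between Bernoulli laws.
\end{lemma}
Part (i) is the Cauchy--Schwarz inequality, since the likelihood ratio has second moment $e^{n\eps^2}$.

All instances in our lower bounds have unit-variance Gaussian rewards and independent Bernoulli consumption with means in $(0,1)$. Their laws on histories of any fixed length are mutually absolutely continuous. So a strategy that is feasible on one of them almost surely makes no pull after the $C$-th unit is consumed on any of them, and it stops almost surely. This includes instances with a tie for the best arm, which we use only as reference measures.

\section{Proofs}

\subsection{Proof of Claim \ref{cl:H}}\label{pf:H}

We omit $\ell$. Monotonicity is clear. We have $H^{(1)}=\sum_kd_k/\Delta_2^2\ge H_2^{\rm det}$, and $\sum_kd_k\le\frac K2(d_{(1)}+d_{(2)})$ gives the upper bound on $H^{(1)}$.

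Next take the groups $\{1,2\}$ and $\{2^{i-1}+1,\dots,2^i\}\cap[K]$ for $2\le i\le\lceil\log_2K\rceil$. Each has smallest gap $\Delta_k$ and at most $k$ members, for some $k\ge2$. So each contributes at most $H_2^{\rm det}$.

Finally, every partition has value at least $\tH$, and $\{1,2\},\{3\},\dots,\{K\}$ has value $\tH$. \qed

\subsection{Proof of Theorem \ref{th:up}}\label{pf:up}

Let $Y_k=\max_\ell D_{\ell,k}/C_\ell\in[0,1]$ and $w_k=\E Y_k$. Put
\[
n_k=\lceil32x/\Delta_k^2\rceil\le33x/\Delta_k^2,\qquad W_k=[\alpha/(2w_k),\ \beta/w_k].
\]
Note that $n_1=n_2\ge n_k$ for all $k$.

\medskip\noindent\textbf{Step 1: a good event.}
Consider the following conditions on the tapes.
\begin{enumerate}
\item[(E1)] For every $k$, the first $\lfloor\alpha/w_k\rfloor$ values of $Y_k$ sum to less than $\theta$.
\item[(E2)] For every $k$, the first $\lceil\beta/w_k\rceil$ values of $Y_k$ sum to more than $L$.
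\item[(E3)] For every $i\ne1$ and every integer $n\in\bigcup_kW_k$, we have $Z_i(n)<\sqrt{8xn}$.
\item[(E4)] For every $k\ne1$ and every $n\ge n_k$, we have $Z_k(n)<n\Delta_k/2$.
\end{enumerate}
By Markov's inequality, (E1) fails with probability at most $K\alpha/\theta=\delta/4$. Since $\E e^{-Y_k}\le e^{-w_k/2}$, (E2) fails with probability at most $Ke^{L-\beta/2}=\delta/4$. Each $W_k$ is covered by $J$ intervals $[v,2v]$. On one such interval, Lemma \ref{lem:conc}(ii) bounds the probability that $Z_i$ reaches $\sqrt{8xv}$ by $e^{-x}$. So (E3) fails with probability at most $K^2Je^{-x}=\delta/4$. By the same lemma, (E4) fails with probability at most $Ke^{-2x}\le\delta/4$. From now on assume (E1)--(E4).

\medskip\noindent\textbf{Step 2: the tests are correct.}
The counter $n$ never decreases, and every arm in $S$ has been pulled $n$ or $n+1$ times. Suppose a pull of arm $k$ is followed by a test. Then $m_k\ge\theta$, and $m_k\le L$ by feasibility. So (E1) and (E2) give $\alpha/w_k<N_k<\beta/w_k$. Since $\max\{1,N_k-1\}\le n\le N_k$, we have $n\in W_k$. By (E3), $T_i(n)-T_1(n)<\sqrt{8xn}$ for all $i$. Thus arm 1 is never removed.

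By (E4), for $k\ne1$ and $n\ge n_k$,
\[
T_1(n)-T_k(n)>n\Delta_k/2\ge\sqrt{8xn}.
\]
Hence any test with $n\ge n_k$ removes arm $k$, and the output is correct if the final value of $n$ is at least $n_2$. A failure therefore requires that $n<n_2$ throughout, and that more than $C_\ell-1$ units of some resource $\ell$ are consumed.

\medskip\noindent\textbf{Step 3: the consumption of a failed run.}
Fix $\ell$, $j$, and a partition attaining $H^{(j)}_\ell$. For a group $G$, let $n_G=\max_{k\in G}n_k$. Call a pull of $k\in G$ \emph{early} if it is among the first $n_G$ pulls of $k$, and \emph{late} otherwise.

Early pulls consume at most $X_\ell$, the total consumption of resource $\ell$ in the first $n_G$ entries of the tapes of all $k\in G$, over all $G$. This is a sum of a fixed number of independent $[0,1]$-valued variables, and $\E X_\ell\le33xH_\ell^{(j)}$.

At a late pull in $G$ we have $n\ge n_G$. So in a failed run the group of arm 1 has no late pulls. In any other group $G$, a late pull that is followed by a test removes all of $G$. Hence all late pulls in $G$, except possibly the last one, leave the meter of the pulled arm below $\theta$. The pulls of an arm that leave its meter below $\theta$ consume less than $\theta C_\ell$ in total. Late pulls therefore consume at most $K\theta C_\ell=\delta C_\ell$, plus the consumption of one pull from each of at most $j-1$ groups.

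\medskip\noindent\textbf{Step 4: conclusion.}
For (a), a failure caused by resource $\ell$ forces $X_\ell+\delta C_\ell+j-1>C_\ell-1$. Apply Lemma \ref{lem:conc}(i) with the best $j$ for each $\ell$, and sum over $\ell$.

For (b), a failed run consumes $C$ units. Since $\theta C\le1$, pulls that leave a meter below $\theta$ consume nothing. Hence $X\ge C-j+1$.

For (c), take $j=K-1$. Now $X_\ell\le33x\tH_\ell$ surely, and the last late pulls consume at most $\sum_kd_{\ell,k}\le\tH_\ell$. A failed run would consume at most $34x\tH_\ell+\delta C_\ell\le C_\ell-1$ of each resource, which contradicts Step 2.

For (d), we have $w_k=d_k/C$ and $m_k=w_kN_k$. A test after a pull of $k$ needs $N_k\ge\theta/w_k>\alpha/w_k$, and (E2) with feasibility still gives $N_k<\beta/w_k$. So Step 2 remains valid. In a failed run, arm $k$ is pulled at most $\max\{n_k+1,\lceil\theta/w_k\rceil\}\le n_k+1+\theta/w_k$ times. The corresponding tape entries have total mean consumption at most $34x\tH+\delta C$, and they must contain $C$ units. Apply Lemma \ref{lem:conc}(i). \qed

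\subsection{Proof of Lemma \ref{lem:key}}\label{pf:key}

For each $s$ we split according to the value of $N$.

\medskip\noindent\textbf{Case 1: $N>a_{s+1}$.}
On $U$, the first $\lfloor a_{s+1}\rfloor+1$ pulls of arms in $G$ all consume nothing. Hence
\[
P^s(U,\ N>a_{s+1})\le(1-h\eps_s^2)^{a_{s+1}}\le e^{-hu}=\eta .
\]

\noindent\textbf{Case 2: $a_s<N\le a_{s+1}$.}
Let $E_s=U\cap\{a_s<N\le a_{s+1}\}$. Lowering the mean consumption in $G$ from $h\eps_s^2$ to $d_0$ can only increase the likelihood of a history in $U$. After this change, the law differs from $P^0$ only by a shift of $\eps_s$ in the rewards of $G$. The event $E_s$ depends on at most $pa_{s+1}=pu/\eps_s^2$ of these rewards. So Lemma \ref{lem:com}(i) gives $P^s(E_s)\le\sqrt{e^{pu}P^0(E_s)}$. The events $E_s$ are disjoint, and by concavity
\[
\frac1M\sum_{s=1}^MP^s(E_s)\le\sqrt{e^{pu}/M}\le\eta .
\]
Cases 1 and 2 prove (\ref{eq:key1}).

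\medskip\noindent\textbf{Case 3: $N\le a_s$.}
The event $E\cap\{N\le a_s\}$ depends on the tapes of $G$ through at most $pa_s=\eta^2/\eps_s^2$ entries. Compare the laws of these entries under $P^s$ and $P^0$. By Pinsker's inequality the rewards are within total variation distance $\eta/2$. The consumptions are within distance $pa_sh\eps_s^2\le\eta^2$. Hence $P^s(E,\ N\le a_s)\le P^0(E)+\eta$. Averaging over $s$ and adding (\ref{eq:key1}) proves (\ref{eq:key2}). \qed

\subsection{Proof of Theorem \ref{th:low}}\label{pf:low}

Fix a feasible strategy, and let $F$ be the supremum of its failure probability over Bernoulli instances with $H^{(j)}\le H$.

\medskip\noindent\textbf{Part (a), first bound.}
Take $p=1$ and $h=\min\{1,H/(j+1)\}$. Under the reference law $\bar P$, arms $1,\dots,j+1$ have independent uniform types in $[M]$, and the rest are dummies. Let $P_k$ be the same law, except that arm $k\in[j+1]$ has type 0. By (\ref{eq:hard}), every instance drawn under $P_k$ has $H^{(j)}\le H$. Its best arm is $k$, so $P_k(\psi\ne k)\le F$.

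Let $E_k$ be the event that arm $k$ never consumes and $\psi\ne k$. At most $C$ arms consume and only one is recommended, so at least $j-C$ of these events occur. By (\ref{eq:key2}) with $G=\{k\}$ and $\sigma=\tau$,
\begin{equation}\label{eq:count}
j-C\le\sum_{k=1}^{j+1}\bar P(E_k)\le\sum_{k=1}^{j+1}\big(P_k(\psi\ne k)+3\eta\big)\le(j+1)(F+3\eta).
\end{equation}
Letting $\eta\to0$ gives $F\ge1-(C+1)/(j+1)$.

\medskip\noindent\textbf{Part (a), second bound.}
Take $p=\lfloor(K-1)/j\rfloor$ and $h=\min\{1,H/K\}$. Divide the arms uniformly at random into one arm $b$ of type 0, $j$ blocks of size $p$, and dummies. Give the blocks independent uniform types in $[M]$, and call the resulting law $P$. By (\ref{eq:hard}), $P(\psi=b)\ge1-F$.

For a block $G$, let $U_G$ be the event that it never consumes, and let $P_G$ be the law in which its type is changed to 0. Applying (\ref{eq:key2}) conditionally on the division of the arms gives
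\[
P(\psi=b,\ U_G)\le P_G(\psi=b)+3\eta .
\]
Under $P_G$, the $p+1$ arms of $G\cup\{b\}$ are identical. Given the instance and the run, $b$ is uniform among them. Thus $P_G(\psi=b)\le1/(p+1)\le j/K$. At least $j-C$ of the events $U_G$ occur, so summing over the blocks gives
\[
(j-C)(1-F)\le j^2/K+3j\eta .
\]
Let $\eta\to0$.

\medskip\noindent\textbf{Part (b).}
Take $p=1$, $h=H/(j+1)\le1/4$ and $\eta=1/(4C)\le1/(4j)$. Let arms $1,\dots,j$ have independent uniform types in $[M]$, let arm $j+1$ have type 0, and let the rest be dummies.

\emph{Step 1: after $j-1$ units, some arm has hardly been sampled.}
Let $\sigma$ be the first time at which $j-1$ units have been consumed, or $\tau$ if there is no such time. For $j=1$ this means $\sigma=0$. At time $\sigma$, one of the arms $1,\dots,j$ has consumed nothing. So some fixed $k\in[j]$ has this property with probability at least $1/j$. By (\ref{eq:key1}), with probability at least $1/j-2\eta\ge1/(2j)$ we have $N_k(\sigma)\le a_s$, where $s$ is the type of $k$. By averaging, there is a fixed instance $Q$, in which $k$ has some type $s$, such that
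\[
{\Pr}_Q(B)\ge\frac1{2j},\qquad B=\{N_k(\sigma)\le a_s\}.
\]

\emph{Step 2: the remaining units are lost early.}
Let $n=\lceil\eps_s^{-2}\rceil\ge\eta^{-2}\ge\rho$ and $d=h\eps_s^2$, so that $h\le nd\le2h\le1/2$. Let $V$ be the event that entries $\lfloor a_s\rfloor+1,\dots,\lfloor a_s\rfloor+n$ of tape $k$ contain at least $\rho$ units of consumption. Then
\[
\Pr(V)\ge\binom n\rho d^\rho(1-d)^n\ge\Big(\frac{nd}\rho\Big)^\rho(1-nd)\ge\frac12\Big(\frac h\rho\Big)^\rho .
\]
The event $V$ is independent of $B$, and it does not involve any rewards. On $B\cap V$ these $n$ entries are unread at time $\sigma$. Either $\sigma=\tau$, or only $\rho$ units remain at time $\sigma$. In both cases $N_k(\tau)\le a_s+n\le2\eps_s^{-2}$. Hence
\begin{equation}\label{eq:few}
{\Pr}_Q\big(N_k(\tau)\le2\eps_s^{-2}\ \big|\ V\big)\ge\frac1{2j}.
\end{equation}

\emph{Step 3: reflection.}
Obtain $Q'$ from $Q$ by changing the mean reward of arm $k$ to $1/2+\eps_s$. Then $k$ is best, and the smallest gap is $\eps_s$. The group formed by $k$, $j+1$ and the dummies contributes at most $2h$ to (\ref{eq:Hj}). Each of the other $j-1$ arms contributes at most $h$ as a singleton. So $H^{(j)}(Q')\le H$, and $H^{(j)}(Q)\le H$ by (\ref{eq:hard}).

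If $\Pr_Q(\psi=k\mid V)\ge1/(4j)$, then $F\ge\Pr(V)/(4j)$. Otherwise, by (\ref{eq:few}), the event $A=\{\psi\ne k,\ N_k(\tau)\le2\eps_s^{-2}\}$ has $\Pr_Q(A\mid V)\ge1/(4j)$. Apply Lemma \ref{lem:com}(i) conditionally on $V$, with shift $2\eps_s$. It gives $\Pr_{Q'}(A\mid V)\ge e^{-8}/(16j^2)$. In either case $F\ge e^{-8}\Pr(V)/(16j^2)$, which proves (b).

\medskip\noindent\textbf{Part (c).}
Choose any $\Delta\le1/4$ with $H\Delta^2\le1$, and put $d=H\Delta^2/3$ and $q=d+\Delta^2<1$. In the instances $Q_\pm$, arms 1 and 2 have mean rewards $1/2\pm\Delta/2$ and $1/2\mp\Delta/2$, and consumption $\Bern(d)$. The other arms have mean reward 0 and consumption $\Bern(d/K)$. Then $H^{(j)}\le H^{(1)}\le H$.

In the reference instance, arms 1 and 2 instead have mean reward $1/2$ and consumption $\Bern(q)$. There, Wald's identity gives $\E[N_1+N_2]\le C/q$. We have $\mathrm{kl}(q,d)\le q\log(q/d)$ and $\Delta^2/q=1-d/q\le\log(q/d)$. So the left side of Lemma \ref{lem:com}(ii), from the reference instance to either of $Q_\pm$, is at most
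\[
\frac Cq\Big(\frac{\Delta^2}8+\mathrm{kl}(q,d)\Big)\le\frac98C\log\Big(1+\frac3H\Big).
\]
One of the events $\{\psi\ne1\}$ and $\{\psi\ne2\}$ has reference probability at least $1/2$, and it is a failure in one of $Q_\pm$. Since $\mathrm{kl}(y,z)\ge y\log(1/z)-\log2$, we obtain $\frac12\log(1/F)-\log2\le\frac98C\log(1+3/H)$. This implies (c). \qed

\subsection{Proofs of Corollaries \ref{cor:order} and \ref{cor:cap}}\label{pf:cor}

\noindent\textbf{Corollary \ref{cor:order}.}
Suppose $\rho=C-j+1\ge1$. For small $H$, Theorem \ref{th:up}(b) with $\delta=H^\rho$ and (\ref{eq:Phi}) give $F_j\le H^\rho+(33exH/\rho)^\rho$, where $x=O(\rho\log(K/H))$. Theorem \ref{th:low}(b) gives the matching power. If $C<j$, Theorem \ref{th:low}(a) keeps $F_j$ away from zero, so the power is 0.

For the second limit, only the upper bound for $C<K-1$ remains. Choose $C+1$ arms uniformly at random and run SE-PT on them. With probability $(C+1)/K$ they include the best arm, and then their unsorted term is at most $H$. By Theorem \ref{th:up}(b) with $j=C$ and $\delta=H$, SE-PT then succeeds with probability tending to one, uniformly over the instances. \qed

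\medskip\noindent\textbf{Equation (\ref{eq:cap1}).}
If $C<j$, then $F_j\ge1/(j+1)>\delta$ by Theorem \ref{th:low}(a). The other lower bound follows from Theorem \ref{th:low}(c), since $\log\frac1{4\delta}\ge\frac13\log\frac1\delta$ and $\log(1+3/H)\le3\log(1+1/H)$.

For the upper bound, run SE-PT with input $\delta/2$, so that $x=O(\log(1/\delta))$. Let
\[
y=\frac{33x+\log(2/\delta)}{\log(1+1/H)},\qquad C=\lceil(1+\delta)(j+y)\rceil\le j+2y+2 .
\]
Then $(1-\delta/2)C-j\ge y$. By Theorem \ref{th:up}(a) and (\ref{eq:Phi}), the failure probability is at most $\delta$.

\medskip\noindent\textbf{Equation (\ref{eq:cap2}), upper bound.}
The bound $O(j+H\log(1/\delta))$ follows from (\ref{eq:cap1}). For the other one, run Algorithm \ref{alg} with $\theta=0$, which is ordinary Successive Elimination. Choose $x\ge1$ with $K\lceil\log_2(33x/\Delta^2)\rceil e^{-x}\le\delta/4$ and $x=O(\log(1/\delta)+\log\log(1/\Delta))$.

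As in Step 1 of Appendix \ref{pf:up}, with probability at least $1-\delta/2$, (E4) holds and the inequality in (E3) holds for all $1\le n\le n_2$. Then arm 1 is never removed, and a failed run pulls each arm $k$ at most $n_k+1$ times. So the failure probability is at most $\delta/2+\Phi(34xH,C)$. Taking $\lambda=1$ in $\Phi$, this is at most $\delta$ when $C\ge68xH+\log(2/\delta)$.

\medskip\noindent\textbf{Equation (\ref{eq:cap2}), lower bound.}
Suppose capacity $C$ suffices. The proof of Theorem \ref{th:low}(c) works with the given $\Delta$, and yields $C\ge cH\log(1/\delta)$.

Next take $p=1$ and $\eta=1/12$ in (\ref{eq:par}). Then $\log(1/\eps_M)=\frac M2\log(144u)$ with $M\le145e^u$. So $\log\log(1/\eps_M)\le c_0/h$ for a universal constant $c_0$ and all $h\le1$. Let
\[
g=\min\big\{j+1,\ \lfloor H\log\log(1/\Delta)/c_0\rfloor\big\}.
\]
If $g<4H$, the second term of (\ref{eq:cap2}) is $O(H)$ and we are done. Otherwise put $h=H/g$. The hard instances with $g-1$ blocks have $H^{(j)}\le H^{(g-1)}\le H$, and all their gaps are at least $\eps_M\ge\Delta$. Inequality (\ref{eq:count}), with $g-1$ in place of $j$, gives $g-1-C\le g(\delta+1/4)\le3g/8$. Since $g\ge4$, we get $C\ge3g/8$. \qed

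\subsection{Proof of Theorem \ref{th:free}}\label{pf:free}

Let $a=\lfloor C/(K-1)\rfloor$.

\medskip\noindent\textbf{The power $a$ is attained.}
We may assume $a\ge1$. Hold $K-1$ comparisons, each between the previous winner and a new arm, with fresh samples. In each one, pull the two arms alternately until they have consumed $a$ units. The winner is the arm with the larger reward sum over the completed pairs of pulls. This strategy is feasible.

Suppose $\tH\le H\le1/e$, and consider a comparison between the best arm and arm $k$. Put $y=a\log(1/H)$ and $n=\lceil4y/\Delta_k^2\rceil$. The first $n$ pairs have mean consumption at most $5yH$. So fewer than $n$ pairs are completed with probability at most $\Phi(5yH,a)$. By Lemma \ref{lem:conc}(ii), the probability that at least $n$ pairs are completed and $k$ wins is at most $e^{-y}=H^a$. Hence $F^{\mathcal A}(H)\le K\big((5eH\log(1/H))^a+H^a\big)$.

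\medskip\noindent\textbf{No larger power is attained.}
Suppose some $\mathcal A$ has a larger limit inferior. Then there are $\kappa,A>0$ with $F^{\mathcal A}(H)\le AH^{a+\kappa}$ for all $H>0$. Choose $h_2\le1$ with $A(Kh_2)^{a+\kappa}\le1/4$. For $k=2,\dots,K$ in turn, put $\pi_k=(2K)^{-2}e^{-16KC/h_k}$ and choose $h_{k+1}\in(0,h_k)$ so small that
\begin{equation}\label{eq:contra}
A(Kh_{k+1})^{a+\kappa}<\pi_kh_{k+1}^a .
\end{equation}
Let $\Delta_K=1/4$, and $\Delta_{k-1}^2=h_{K+1}\Delta_k^2$ for $3\le k\le K$. In the instance $Q$, arm 1 has mean reward $1/2$ and $d_1=h_{K+1}\Delta_2^2$. Arm $k\ge2$ has mean reward $1/2-\Delta_k$ and $d_k=h_k\Delta_k^2$. Then $\tH(Q)\le Kh_2$, so $\Pr_Q(\psi=1)\ge3/4$.

Since $(a+1)(K-1)>C$, in every run some arm $k\ge2$ consumes at most $a$ units. So for some fixed $k\ge2$, with probability at least $3/(4K)$, this happens and $\psi=1$. By Wald's identity $\E_QN_k\le C/d_k$, and Markov's inequality shows that
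\[
E=\{\psi=1,\ \text{arm $k$ consumes at most $a$ units},\ N_k\le4KC/d_k\}
\]
has $\Pr_Q(E)\ge1/(2K)$.

We change arm $k$ in two stages. First raise its mean reward to $1/2+\Delta_k$. By Lemma \ref{lem:com}(i), $E$ now has probability at least $\pi_k$. Then lower its mean consumption to $h_{k+1}\Delta_k^2$. This multiplies the likelihood of every history in $E$ by at least $(h_{k+1}/h_k)^a\ge h_{k+1}^a$. In the resulting instance $Q'$ the best arm is $k$, so
\[
{\Pr}_{Q'}(\text{fail BAI})\ge\pi_kh_{k+1}^a .
\]
All gaps of $Q'$ are at least $\Delta_k$. Each arm $i<k$ has $d_i\le h_{K+1}\Delta_k^2$, so it contributes at most $h_{K+1}$ to $\tH(Q')$. Arm $k$ contributes $h_{k+1}$, and each arm $i>k$ contributes at most $h_i\le h_{k+1}$. Therefore $\tH(Q')\le Kh_{k+1}$, and the failure probability on $Q'$ is at most $A(Kh_{k+1})^{a+\kappa}$. This contradicts (\ref{eq:contra}). \qed

\end{document}
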